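# Prescribed Numbers of Linearized Inner Steps Cannot Guarantee Convergence of the Inexact Augmented Lagrangian Method for Zero-One Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact augmented Lagrangian method (IALM) of Zhang and Xiu converges for zero-one composite optimization when the smooth term is strongly convex and the data matrix has full row rank. It ends each inner loop with a residual test. We show that, for its fully linearized inner solver, the test cannot be replaced by a prescribed number of steps, even for nonsingular $A$ with $\operatorname{cond}(AA^\top)<26$. For every number $N$ of steps and all parameters allowed by the convergence theorem, some three-variable problem has an attracting cycle of infeasible points. For inner stepsizes near the largest allowed, we prove two more results. For every $N$, a single problem with $O(N)$ variables defeats all sufficiently large penalty parameters. Every prescribed sequence $\{N_k\}$, however fast it grows, gives a nonconvergent run on some three-variable problem with a strongly convex smooth term. In contrast, a tolerance-free test on sign patterns ensures convergence under the original assumptions, and it eventually uses a constant number of inner steps.

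## 1. Introduction.

This paper concerns the zero-one composite optimization problem (0/1-COP)
$$\min_{w\in\mathbb R^p,\ u\in\mathbb R^n}\ f(w)+\lambda\|u_+\|_0\quad\text{s.t.}\quad Aw+b=u. \tag{1}$$
Here $\nabla f$ is $l_f$-Lipschitz, $\lambda>0$, and $\|u_+\|_0$ is the number of positive entries of $u$. The support vector machine with zero-one loss [10] is a standard example.

Augmented Lagrangian methods solve their subproblems only approximately. The classical theory controls the errors through tolerances [8]. A simpler practice is to fix the number of inner steps. This is known to work for certain smooth, strongly convex problems once the number is large enough [5].

Zhang and Xiu [13] proposed the IALM for (1), with an inner solver called 0/1-BALM. They proved convergence to a local minimizer when $f$ is strongly convex and $A$ has full row rank. Zhang, Xiu and Qi [14] later obtained a linear rate with a Newton inner solver, again using residual tests.

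With one inner step, the IALM is the proximal linearized ADMM of Bolte, Sabach and Teboulle [1] and Boţ and Nguyen [2]. As noted in [13, Remark 1(iii)], the analysis of that method needs a condition number below 2, whereas the IALM needs no such bound. One would therefore expect a number of inner steps depending on the condition number to suffice. We show that it does not.

The closest counterexamples known to us concern ADMM with exact block updates. They use a nonsurjective operator [6], a penalty below the convergence threshold [9], an additional constraint set [7, 11], or a third block [12]. Our examples satisfy every assumption that [13] places on the data and the parameters, and they allow arbitrarily long inner loops.

Two of our tools are standard. Prescribing the branches of an iteration and solving for a cycle is the method of [12]; see also [4]. Shaping an objective along one trajectory is common in worst-case analysis [3]. Our contributions are as follows.

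- **Constant counts.** For $f=\frac12\|w\|^2$, one fixed $3\times3$ matrix, all admissible parameters and every $N$, some $b$ produces an attracting cycle of period two (Theorem 1).
- **Large penalties.** For every $N$, one problem with quadratic $f$ fails from an open set of starting points for all large penalties (Theorem 2). This requires a near-maximal inner stepsize, or else $N$ large relative to the stepsize.
- **Varying counts.** Every prescribed sequence $N_k\to\infty$ fails on some problem with strongly convex $f$. For near-maximal stepsizes, every sequence does (Theorem 3).
- **A complementary upper bound.** It is enough to continue until the positive entries of $u$ occupy the same positions for $m$ consecutive steps. For near-maximal stepsizes, $m=O(\operatorname{cond}(AA^\top))$ suffices (Theorem 4).

Section 2 fixes the notation, and Sections 3–6 prove the four theorems in order.

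## 2. Notations and Preliminaries.

Let $\gamma^2>0$ be the smallest eigenvalue of $AA^\top$. The IALM has a penalty $\rho$ and proximal weights $\mu$ and $t$. We call them *admissible* if
$$\mu>0,\qquad \rho>\frac{16((\mu+l_f)^2+\mu^2)}{\mu\gamma^2},\qquad t>\rho\|A\|^2+l_f. \tag{2}$$
These are the conditions of [13, Theorems 4–7] for the fully linearized 0/1-BALM, which is Case I of [13, Remark 1]. The remaining condition there, $\rho>6l_f/\gamma^2$, follows from (2). Put
$$h=\frac1{\mu+t},\qquad H=\rho h,\qquad \theta=\sqrt{2\lambda/\rho},\qquad y=z/\rho,$$
where $z$ is the Lagrange multiplier.

Define $\phi(s)_i=s_i$ if $0<s_i<\theta$, and $\phi(s)_i=0$ otherwise. Let $\operatorname{Prox}$ denote the proximal map of $(\lambda/\rho)\|(\cdot)_+\|_0$. Then $s-\phi(s)\in\operatorname{Prox}(s)$, and this is the only element unless some $s_i=\theta$. Such ties never occur along the runs that our proofs follow. A *P-stationary triplet* [13, 15], always taken here with constant $1/\rho$, satisfies
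$$\nabla f(w)+A^\top z=0,\qquad u\in\operatorname{Prox}(u+z/\rho),\qquad Aw+b=u.$$

Iteration $k$ of the IALM, with $N_k\ge1$ inner steps, starts from $w^{k,0}=w^k$. For $0\le j<N_k$ it computes
$$\begin{aligned}
s^{k,j}&=Aw^{k,j}+b+y^k,\qquad u^{k,j+1}=s^{k,j}-\phi(s^{k,j}),\\
w^{k,j+1}&=w^{k,j}-h\big[\nabla f(w^{k,j})+\mu(w^{k,j}-w^k)\big]-HA^\top\phi(s^{k,j}).
\end{aligned}\tag{3}$$
It then sets $(w^{k+1},u^{k+1})=(w^{k,N_k},u^{k,N_k})$ and
$$y^{k+1}=y^k+Aw^{k+1}+b-u^{k+1}=\phi(s^{k,N_k-1})+A(w^{k,N_k}-w^{k,N_k-1}). \tag{4}$$
The state of the method is thus $(w^k,y^k)$. Replacing $(f,b,\lambda)$ by $(c^2f(\cdot/c),cb,c^2\lambda)$ multiplies all trajectories by $c>0$. We call this *rescaling*.

Row $i$ is *active* at a step if $0<s_i<\theta$. A step or an iteration is *free* if no row is active in it. Our examples use the matrices
$$A_2=\begin{pmatrix}-2&1\\4&0\end{pmatrix},\qquad A_3=\operatorname{diag}(A_2,1).$$
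For both, $\gamma^2=(21-\sqrt{377})/2\in(0.79,0.8)$ and $\|A\|^2=(21+\sqrt{377})/2\in(20.2,20.21)$. Hence $\operatorname{cond}(AA^\top)<26$.

Write
$$\xi=4w_1,\qquad \omega=w_2,\qquad r=\omega-\xi/2.$$
Then $s_1=r+b_1+y_1$ and $s_2=\xi+b_2+y_2$. The last term of (3) changes $(\xi,\omega,r)$ by
$$H(8\phi_1-16\phi_2,\ -\phi_1,\ -5\phi_1+8\phi_2). \tag{5}$$

Two kinds of iteration drive the examples.

- In a *kick*, all steps are free except the last, where only row 1 is active.
- In a *rebound*, row 2 is the only active row at every step.

A kick at $s_1\approx\theta$ adds most of $\theta$ to $y_1$. This switches row 1 off for the whole next inner loop, however long that loop is. Row 2 then pushes $r$ back beyond the point where the kick began.

**Property 1.** *Let $A=A_3$ and let (2) hold with $l_f=1$. Put $e=h(1+\mu)$, $q=1-e$ and $\pi_\infty=\mu/(1+\mu)$. Then*
$$H<1/20,\qquad h<e<H/40,\qquad h<q\pi_\infty. \tag{6}$$

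*Proof.* By (2), $t>20\rho$ and $\rho>20(2\mu+2+1/\mu)$. In particular $\rho>40(1+\mu)$ and $\rho>20/\pi_\infty$. Substitute these bounds into $h=H/\rho$. ∎

**Lemma 1.** *Let $A=A_3$ and $f=\frac12\|w\|^2$. Consider one iteration, and mark its initial values by the superscript $0$.*

*(i) Let $v$ be one of $\xi,\omega,r,w_3$. As long as the last term of (3) does not affect $v$, its increment at step $j$ is $-hq^jv^0$.*

*(ii) Let $(v,g,i)$ be $(\xi,16H,2)$ or $(w_3,H,3)$, and let row $i$ be the only active row at every step. Then the increment of $v$ at step $j$ is $-(hv^0+gs_i^0)(q-g)^j$. The new $y_i$ is $s_i^0$ plus the total increment of $v$.*

*Proof.* In (ii), formula (3) reads $v^{j+1}-v^j=-(hv^0+gs_i^0)-(e+g)(v^j-v^0)$. Successive increments therefore have ratio $q-g$. The value of $y_i$ follows from (4). Part (i) is the same calculation with $g=0$. ∎

Sections 4 and 5 use the condition
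$$(1-16H)^N\le 2/9. \tag{7}$$
For any $H\in(0,1/20)$ it holds for all large $N$. It holds for every $N\ge1$ if $\mu+t\le20.5\rho$, which is what we mean by a *near-maximal* stepsize in the examples. This range contains admissible values of $t$, since $1+\mu<\rho/40$.

## 3. Attracting Cycles for a Constant Number of Inner Steps.

**Theorem 1 (Failure of Every Constant Count).** *Let $f=\frac12\|w\|^2$ and $A=A_3$. For all admissible $(\mu,\rho,t)$, all $\lambda>0$ and all $N\ge1$, there is $b\in\mathbb R^3$ such that (3)–(4) with $N_k\equiv N$ has an orbit of period two that attracts an open set of states. At both points of the orbit, $Aw+b\ne u$.*

*Proof.* By rescaling, we may choose $\theta$ as well as $b$. For $g\in\{0,H,16H\}$ define
$$S_g=\sum_{j=0}^{N-1}(q-g)^j,\qquad \nu=hS_0,\qquad \pi=1-\nu,\qquad \ell=q^{N-1}/S_0.$$
Then $0<\nu<1$, $0<\ell\le1$, and
$$(g+h)S_g<(g+e)S_g=1-(q-g)^N<1. \tag{8}$$

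We prescribe the active rows and construct a closed orbit. We then verify the prescription with strict inequalities. The two-iteration map is consequently affine near the orbit, so it remains to show that its linear part has spectral radius below 1.

**Case I: $(q-H)^N\ge2/3$.** Take $b_1=b_2=-1$ and $w_1=w_2=y_1=y_2=0$, so that rows 1 and 2 stay inactive.

A free iteration from $w_3=-1/\nu$ raises $w_3$ by 1 and leaves $y_3=\ell$. Define $\bar s$ by
$$\big(h(1-1/\nu)+H\bar s\big)S_H=1,$$
and choose $b_3$ so that the next iteration starts with $s_3=\bar s$. With row 3 active, this iteration lowers $w_3$ by 1 and leaves $y_3=\bar s-1$. This closes the orbit.

By (8), $HS_H<1/3$, so $\bar s>3$. In the active iteration, $s_3$ lies in $(\bar s-1,\bar s]$. In the free iteration, $s_3$ increases from $2\bar s-2-\ell>\bar s$. Any $\theta\in(\bar s,2\bar s-2-\ell)$ therefore realizes the prescription.

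The linear part does not depend on the initial $y$. It multiplies $(w_1,w_2)$ by $\pi^2$, and it multiplies $w_3$ by
$$(1-(h+H)S_H)\pi+HS_H\nu\ell\in(0,1).$$
Thus the orbit attracts. Since $y_3$ alternates between $\ell\le1$ and $\bar s-1>2$, formula (4) shows that both points are infeasible.

**Case II: $(q-H)^N<2/3$.** Put $g=16H$ and $c=q-g>0.19$. Bernoulli's inequality and (6) give $c\le(q-H)^{15}$. Hence $c^N<(2/3)^{15}<1/400$. Together with $e/g<1/640$, this yields
$$N\ge2,\qquad c^{N-1}<1/50,\qquad gS_0\ge gS_g>0.99. \tag{9}$$
Take $b_3=-1$ and $w_3=y_3=0$. We alternate a kick having $\phi_1=1$ with a rebound. Primes denote values at the start of the rebound.

*Construction.* Start the kick at
$$\xi=-2H/\nu,\qquad \omega=-\pi H/(1-\pi^2).$$
By Lemma 1(i), (4) and (5),
$$\xi'=\xi+10H,\qquad \omega'=-H/(1-\pi^2),\qquad y_2'=8H+2H\ell.$$
Define $\bar s$ by $(h\xi'+g\bar s)S_g=10H$, and put $b_2=\bar s-\xi'-y_2'$. The rebound then lowers $\xi$ by $10H$ and raises $\omega$ by $H/(1+\pi)$, both monotonically. It restores their initial values and leaves $y_2=\bar s-10H$.

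The rebound also leaves $y_1$ equal to the last increment of $r$, so $0<y_1<6H$. Use these multipliers at the start of the kick, and choose $b_1$ so that $s_1=1$ at its last step. This closes the orbit.

*Row 2.* We have
$$\bar s=10H\,\frac{1-hS_g}{gS_g}+\frac{2H}{gS_0},$$
so $10H<\bar s<13H$ by (8) and (9). During the rebound, $s_2\in(\bar s-10H,\bar s]\subset(0,1)$. During the kick, $s_2$ increases, and its value at the last step is
$$(\xi'-y_2')+b_2+y_2=2\bar s-10H-2y_2'<0.$$

*Row 1.* Apart from the term (5), the increments of $r$ in the kick are negative and sum to $-H/(1+\pi)$. Thus $s_1$ decreases strictly to 1, and the last increment $d$ of $r$ lies in $(-6H,-5H)$. By (4), $y_1'=1+d$. In the rebound, $s_1$ therefore increases from
$$1+d-y_1+y_1'>2-18H>1.1.$$
Any $\theta>1$ close enough to 1 realizes the prescription.

*Stability.* Let the same letters now denote perturbations. The initial $y_2$ and $y_3$ do not enter the linear part, and $w_3$ is multiplied by $\pi^2$. Suppose that $\max\{|\xi|,|\omega|,4|y_1|\}\le1$. The perturbation of $\phi_1$ is
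$$a=\hat\pi(\omega-\xi/2)+y_1,\qquad \hat\pi=\pi+hq^{N-1}\in[\pi,1].$$
Hence $|a|\le7/4$, and
$$\begin{aligned}
|\omega'|&=|(\pi-H\hat\pi)\omega+H\hat\pi\xi/2-Hy_1|\le1-H/4,\\
|\xi'|&=|\pi\xi+8Ha|\le1.7,\\
|y_2'|&=|8Ha-hq^{N-1}\xi|\le0.71.
\end{aligned}$$
After the rebound, (8) and (9) give
$$\begin{aligned}
|\omega^+|&=\pi|\omega'|\le1-H/4,\\
|\xi^+|&=|(1-(g+h)S_g)\xi'-gS_gy_2'|\le0.73,\\
|y_1^+|&=\big|-hq^{N-1}\omega'+\tfrac12c^{N-1}((g+h)\xi'+gy_2')\big|\le0.03.
\end{aligned}$$
The linear part is thus a contraction in these variables, and the orbit attracts. Finally, $y_2<3H<y_2'$ on the orbit, so (4) gives infeasibility. ∎

In particular, no choice of $N$ as a function of $(f,A,\lambda,\mu,\rho,t)$ preserves the convergence theorems of [13].

## 4. Failure for All Large Penalty Parameters.

In Theorem 1, the vector $b$ depends on $\rho$. One might still hope that, on each fixed problem, a large penalty restores convergence.

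**Theorem 2 (Failure of All Large Penalties).** *Let $N\ge1$ and $0<H<\|A_2\|^{-2}$ satisfy (7). Let $A$ be block diagonal with $M=\lceil6N/H\rceil$ copies of $A_2$, and let $b=0$. There are $\lambda>0$ and a quadratic $f$ with $I\preceq\nabla^2f\preceq2I$ that have the following property.*

*For each $\mu>0$ and all sufficiently large $\rho$, the parameters with $t=\rho/H-\mu$ are admissible. From a nonempty open set of states, (3)–(4) with $N_k\equiv N$ does not converge and has no P-stationary accumulation point.*

We first analyze one block. Put
$$\beta=(1-16H)^N,\qquad \bar s=\frac{32H}{3(1-\beta)},\qquad \xi_*=\bar s-16H,\qquad \omega_*=1+\frac{\xi_*}2,\qquad \bar\omega=\omega_*-\frac H2.$$
By (7), $0<\bar s<14H$. Hence $\xi_*<0$ and $\bar\omega>0$.

**Lemma 2.** *Fix $N,H$ as in Theorem 2, and fix $\sigma,\lambda,\mu>0$. Let $A=A_2$, $b=0$, $f(w)=\frac\sigma2\|w\|^2-2w_1-3w_2$ and $t=\rho/H-\mu$. Suppose that $\rho$ is sufficiently large and that, for an integer $K$,*
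$$\sqrt{2\lambda\rho}+\tfrac23\lambda\sigma\bar\omega-3KN\in[H/4,3H/4]. \tag{10}$$
*Then (3)–(4) with $N_k\equiv N$ has a nonconstant attracting orbit of period $K$, along which no ties occur.*

*Proof.* Measure $w,y,s$ in units of $\theta$, so that the threshold is 1. Put $\delta=(2\lambda\rho)^{-1/2}$. A step changes $v=(\xi,\omega)$ by
$$H\delta(8,3)-2\lambda H\delta^2\big[\sigma v^{k,j}+\mu(v^{k,j}-v^{k,0})\big]+H(8\phi_1-16\phi_2,-\phi_1). \tag{11}$$
All limits below are taken as $\delta\to0$ subject to (10). In particular, $KN\delta\to1/3$.

*The return map.* Prescribe a kick, a rebound and $K-2$ free iterations. This defines an affine map $\Phi_\delta$ of $(\xi,\omega,y)$. In the limit, the kick has $\phi_1=a:=\omega-\xi/2+y_1$. The rebound starts with $s_2=\xi+16Ha$ and multiplies it by $\beta$. The free iterations add $(8H/3,H)$ to $v$, because the second term of (11) contributes only $O(\delta)$ over $O(1/\delta)$ steps.

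Thus $\Phi_\delta$ converges coefficientwise to the map
$$\xi^+=\beta(\xi+16Ha)-8Ha+\frac{8H}3,\qquad \omega^+=\omega-Ha+H,\qquad y^+=0.$$
Its fixed point is $(\xi_*,\omega_*,0)$, where $a=1$. The $(\xi,\omega)$ block of its linear part has absolute row sums $\beta+12H(1-2\beta)<1$ and $1-H/2<1$. For small $\delta$, the map $\Phi_\delta$ therefore has an attracting fixed point, which tends to $(\xi_*,\omega_*,0)$. We check the prescription along its orbit.

*The active rows.* In the limiting rebound, $s_2=(1-16H)^j\bar s\in(0,1)$ and $s_1\ge2-10H>1$. In the first free iteration, the limits satisfy
$$s_2=2\beta\bar s-8H<0,\qquad s_1\ge1+H/3.$$

Now consider the steps from the second free iteration through the last step of the next kick. By (4) and (11), they have $y=H\delta(-1,8)+O(\delta^2)$. Hence $s_2\le\xi_*+o(1)<0$. Moreover, $s_1$ falls by $H\delta+O(\delta^2)$ from each step to the next, including across iterations. Let $a_\delta$ be its final value. It remains to show that $a_\delta<1$ and that the preceding value exceeds 1.

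*The timing.* The increments of $\omega$ sum to zero over a period. Up to $o(1)$, $\omega$ rises at constant speed from $\omega_*-H$ to $\omega_*$, so its mean is $\bar\omega+o(1)$. Also, $\omega^{k,j}-\omega^{k,0}=O(\delta)$ for $j<N$. Summing (11) gives
$$a_\delta=\delta\big(3KN-\tfrac23\lambda\sigma\bar\omega+o(1)\big).$$
By (10), $(1-a_\delta)/\delta\in[H/5,4H/5]$ for small $\delta$. This proves both required inequalities. ∎

*Proof of Theorem 2.* Take the direct sum of the problems in Lemma 2 with
$$\sigma_i=1+i/M\quad(0\le i<M),\qquad \lambda=\frac{9N}{2\bar\omega}.$$
Since $H\|A\|^2<1$, condition (2) holds for large $\rho$.

The numbers $\frac23\lambda\sigma_i\bar\omega=3N(1+i/M)$ are equally spaced modulo $3N$, with spacing at most $H/2$. For every large $\rho$, some block therefore satisfies (10). The blocks evolve independently. Start this block near its periodic orbit, and start the others anywhere.

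By (3) and (4), a P-stationary triplet without ties is a fixed point of the method. A nonconstant periodic orbit contains no fixed point, so no accumulation point is P-stationary. ∎

**Remark 1.** These examples also defeat a *cap*, that is, a rule that stops after $N$ steps unless the test of [13] is passed earlier. That test requires the $w$-gradient of the subproblem to have norm at most $\epsilon_k$. For quadratic $f$, this gradient after a step $\Delta$ equals
$$-(tI-\nabla^2f-\rho A^\top A)\Delta.$$
The matrix is positive definite by (2), and every step on our orbits is nonzero. The residual is therefore bounded away from zero near the orbits. In Theorem 2 the bound is uniform in large $\rho$, because $\|\Delta\|\ge2H/\rho$ by (11). Given any bounded sequence $\{\epsilon_k\}$, a rescaling, which enlarges $\lambda$, ensures that the test is never passed.

## 5. Failure of Prescribed Schedules.

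We now let the number of inner steps vary with $k$.

**Theorem 3 (Failure of Prescribed Schedules).** *Let $A=A_3$ and $\lambda>0$, and let (2) hold with $l_f=1$. Let $\{N_k\}$ be a sequence of positive integers satisfying (7) for all large $k$. This includes every sequence tending to infinity, and every sequence if $\mu+t\le20.5\rho$.*

*Then there are $b$, a strongly convex $f\in C^2(\mathbb R^3)$ for which the parameters remain admissible, and an initial state such that (3)–(4) does not converge and has an infeasible accumulation point.*

*Proof.* By rescaling, assume $\theta=1$. Write $w=(x,\zeta)$ with $x\in\mathbb R^2$, and set
$$b=(1,-3H,-2),\qquad f_0(w)=\tfrac12\|x\|^2+\tfrac14\zeta^2,\qquad \zeta^0=1,\qquad y_3^0=0.$$
Fix $\varepsilon\in(0,1/4)$ such that (2) holds with $l_f=1+\varepsilon$. We add small bumps to $f_0$, each of which causes one kick.

The bumps will not change the evolution of $\zeta$. Thus $\zeta$ decreases strictly to zero, $y_3\le0$, and row 3 is never active. With $\tilde q=1-h(\mu+\frac12)$, we have
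$$\zeta^{k,j}-\zeta^{k,j+1}=\tfrac h2\tilde q^{\,j}\zeta^k,\qquad \zeta^{k+1}=\frac{\mu+\frac12\tilde q^{\,N_k}}{\mu+\frac12}\,\zeta^k\ge\pi_\infty\zeta^k. \tag{12}$$

*Step 1: free motion.* Let $\Omega$ be the set of states with
$$-1<\xi<0,\qquad y_2<3H,\qquad r>0,\qquad y_1>-\pi_\infty r.$$
Under $f_0$, the first $j$ free steps multiply $x$ by $\pi_j=(\mu+q^j)/(1+\mu)$. Note that $\pi_j>\pi_\infty$ and $\pi_j\ge q^j$. From a state in $\Omega$, we get
$$s_1=1+\pi_jr+y_1>1,\qquad s_2=\pi_j\xi+y_2-3H<0.$$
So an iteration of any length $N$ is free. It leaves $(y_1,y_2)=-hq^{N-1}(r,\xi)$, and (6) shows that the new state lies in $\Omega$.

The factor $\pi_N$ is smaller than the corresponding factor in (12) for every $N\ge1$, and also in the limit $N\to\infty$. The supremum of their ratios is therefore below 1. Along any run that stays in $\Omega$ under $f_0$,
$$\tau_k:=\|x^k\|+|y_1^k|+|y_2^k|=o(\zeta^k). \tag{13}$$

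*Step 2: one bump causes a kick.* Put $\eta_k=h\pi_\infty\zeta^k/4$. Given a compact interval $J$, choose a smooth $\chi:\mathbb R^3\to[0,1]$ such that:

- $\chi=1$ when $\|x\|\le\eta_k$ and $\zeta\in J$;
- $\chi=0$ when $\|x\|\ge2\eta_k$ or $\operatorname{dist}(\zeta,J)\ge\eta_k$;
- $\|\nabla\chi\|\le C/\eta_k$ and $\|\nabla^2\chi\|\le C/\eta_k^2$, with $C$ absolute.

For $G>0$, let $P(w)=Gw_2\chi(w)$. Its Hessian is $O(G/\eta_k)$. Its gradient is $(0,G,0)$ where $\chi=1$, and is zero where $\chi=0$.

Consider a run as in Step 1. Infinitely many $k$ fall under one of the following cases. We take such a $k$ large.

*Case I: $N_k\ge3$.* Let $J=[\zeta^{k+1},\zeta^{k,1}]$. The bump is to act at steps $1,\dots,N_k-1$ of iteration $k$. While the steps are free, it gives
$$s_1^{k,j}=1+\pi_jr^k+y_1^k-hG\sum_{i=0}^{j-2}q^i,$$
with empty sums equal to zero. This is strictly decreasing in $j$. The value at $j=N_k-1$ equals 1 for some positive $G=O(\tau_k)$. Take $G$ slightly larger, so that only this last value is below 1.

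*Case II: $N_{k-2},N_{k-1},N_k\le2$.* Let $J$ consist of the value of $\zeta$ at the step immediately before $(k,N_k-1)$. The bump lowers $s_1^{k,N_k-1}$ by $hG$ if $N_k=2$. By (4), it lowers it by $2hG$ if $N_k=1$. No earlier value of $s$ changes. Again some $G=O(\tau_k)$ brings $s_1^{k,N_k-1}$ just below 1.

In both cases, the steps at which the bump is to act have $\|x\|=O(\tau_k)=o(\eta_k)$. So $\chi=1$ there. The values of $s_2$ up to the last step are unchanged. Iteration $k$ is therefore a kick with $\phi_1=1-o(1)$, and it ends with
$$(\xi,\omega,y_1,y_2)=(8H,-H,1-5H,8H)+o(1). \tag{14}$$

By (12), every other iterate has $\operatorname{dist}(\zeta,J)\ge\eta_k$, except $w^{k+1}$ in Case I. That point has $\|x\|>2\eta_k$ by (14). Hence the bump affects no other step. By (13), its Hessian tends to zero as $k\to\infty$.

*Step 3: return to $\Omega$.* After (14), the next iteration starts with $s_1^0=2-10H+o(1)>1$ and $s_2^0=13H+o(1)$. Put $g=16H$. By Lemma 1(ii), a rebound lowers $\xi$ monotonically by
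$$d=(h\xi^0+gs_2^0)\,\frac{1-(q-g)^{N_{k+1}}}{e+g}.$$
Since $h\xi^0<es_2^0$, we have $d<s_2^0$. So row 2 remains active. Since $r$ increases, row 1 remains inactive. The iteration is therefore indeed a rebound.

By (6) and (7),
$$d\ge\tfrac79\cdot\tfrac{640}{641}\,s_2^0>10.05H$$
for large $k$, uniformly in $N_{k+1}$. The rebound thus ends with
$$-1<\xi<0,\qquad y_2=s_2^0-d<3H,\qquad r\ge d/2-5H-o(1)>0,\qquad y_1>0.$$
The state is back in $\Omega$.

*Step 4: repetition.* Start in $\Omega$ and apply Steps 2 and 3 repeatedly. Choose the $i$th time $k_i$ so large that the support of the bump $P_i$ lies, in the coordinate $\zeta$, below all earlier supports and all earlier kicks and rebounds. Require also that $\|\nabla^2P_i\|\le2^{-i}\varepsilon$ for $i\ge1$.

The supports lie in a bounded set, so $\sum_iP_i$ converges in $C^2$. The function $f=f_0+\sum_iP_i$ satisfies $\frac14I\preceq\nabla^2f\preceq(1+\varepsilon)I$. Later bumps do not affect earlier steps, so the run for $f$ performs all the kicks.

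Consequently $w^{k_i}\to0$, whereas $w^{k_i+1}\to(2H,-H,0)$. By (4) and (14), $y^{k_i+1}$ converges and
$$Aw^{k_i+1}+b-u^{k_i+1}\to(1-5H,8H,0)\ne0.\qquad∎$$

**Remark 2.** The failure in Theorem 3 is weaker than in Theorems 1 and 2. It concerns one run, which also has a P-stationary accumulation point at $w=0$. It applies to exactly prescribed counts, and makes no claim about growing caps combined with the residual test.

## 6. Convergence under a Sign-Pattern Test.

In a kick, the set $\{i:u_i>0\}$ changes at the last inner step. For sufficiently long inner loops, such late changes are the only obstruction. Given an integer $m$, consider the following rule.

> End iteration $k$ at the first $N_k\ge m$ for which $u^{k,N_k-m+1},\dots,u^{k,N_k}$ have their positive entries in the same positions.

**Theorem 4 (Whole Sequence Convergence).** *Let $f$ be strongly convex, let $A$ have full row rank, and let (2) hold. If*
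$$m>\frac{16(\mu+t)}{\rho\gamma^2},$$
*then, from any initial state, the rule ends every inner loop, and $N_k=m$ for all but finitely many $k$. The sequence $(w^k,u^k,z^k)$ converges to a P-stationary triplet, whose primal part is a local minimizer of (1).*

*Proof.* We follow the Lyapunov argument of [1] and [13, Lemmas 4–6], with (17) below replacing the tolerances. Let
$$\mathcal L(w,u,z)=f(w)+\lambda\|u_+\|_0+\langle z,Aw+b-u\rangle+\tfrac\rho2\|Aw+b-u\|^2.$$
Put $\Delta^{k,j}=w^{k,j+1}-w^{k,j}$, $D_k=w^{k+1}-w^k$ and $E_k=\sum_j\|\Delta^{k,j}\|^2$.

*The inner loop.* Consider $\mathcal L(w,u,z^k)+\frac\mu2\|w-w^k\|^2$, which is bounded below. The $u$-step minimizes it. Its $w$-gradient is $1/h$-Lipschitz, so the $w$-step lowers it by at least $\|\Delta^{k,j}\|^2/(2h)$.

Subtract consecutive instances of (3) and use $\gamma>0$. This gives a constant $C$, independent of $k$ and $j$, such that
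$$\|u^{k,j+1}-u^{k,j}\|\le C(\|\Delta^{k,j}\|+\|\Delta^{k,j-1}\|),\qquad j\ge1. \tag{15}$$
A change of pattern makes the left side at least $\theta$. The steps are square summable, so the pattern changes only finitely often and the loop ends. Summing the decreases gives
$$\mathcal L(w^k,u^k,z^k)-\mathcal L(w^{k+1},u^{k+1},z^k)\ge\tfrac\mu2\|D_k\|^2+\frac{E_k}{2h}. \tag{16}$$

*The residual.* Let $V$ be the final set of positive positions. The last $m$ steps are gradient steps, with stepsize $h$, for the convex function
$$f(w)+\tfrac\mu2\|w-w^k\|^2+\tfrac\rho2\sum_{i\notin V}\big((Aw+b+y^k)_i\big)_+^2.$$
Its gradient is $1/h$-Lipschitz, so the step map is nonexpansive. The lengths of these $m$ steps therefore do not increase.

Define $R_k=\nabla f(w^{k+1})+\mu D_k+A^\top z^{k+1}$ and $\psi(w)=\frac t2\|w\|^2-\frac\rho2\|Aw\|^2-f(w)$. By (3) and (4),
$$R_k=\nabla\psi(w^{k,N_k-1})-\nabla\psi(w^{k+1}).$$
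Both $\psi$ and $\frac t2\|\cdot\|^2-\psi$ are convex, so $\nabla\psi$ is $t$-Lipschitz. Since $t<1/h$, it follows that
$$\|R_k\|^2\le E_k/(mh^2). \tag{17}$$

*The outer loop.* For $k\ge1$, the definition of $R_k$ gives
$$\gamma\|z^{k+1}-z^k\|\le(l_f+\mu)\|D_k\|+\mu\|D_{k-1}\|+\|R_k\|+\|R_{k-1}\|. \tag{18}$$
The multiplier step raises $\mathcal L$ by $\|z^{k+1}-z^k\|^2/\rho$. Set
$$\Psi_k=\mathcal L(w^k,u^k,z^k)+\frac4{\rho\gamma^2}\big(\mu^2\|D_{k-1}\|^2+\|R_{k-1}\|^2\big).$$
Then (2) and (16)–(18) yield
$$\Psi_k-\Psi_{k+1}\ge\frac\mu4\|D_k\|^2+\Big(1-\frac{16}{mH\gamma^2}\Big)\frac{E_k}{2h}. \tag{19}$$
The last coefficient is positive by the choice of $m$.

For a lower bound, use $\mathcal L\ge f-\|z\|^2/(2\rho)$ together with
$$\gamma^2\|z^k\|^2\le3\big(\|\nabla f(w^k)\|^2+\mu^2\|D_{k-1}\|^2+\|R_{k-1}\|^2\big).$$
Since $\|\nabla f\|^2\le2l_f(f-\min f)$ and $\rho\gamma^2>6l_f$, we obtain $\Psi_k\ge\frac12(f(w^k)+\min f)$.

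Hence $\{w^k\}$ is bounded, and (19) gives $\sum_k(\|D_k\|^2+E_k)<\infty$. By (15), only finitely many inner loops contain a change of pattern. Thus $N_k=m$ eventually.

By (4), (17) and (18), the triplets are bounded and their increments vanish. The residuals $R_k$ and $Aw^k+b-u^k$ also tend to zero. Furthermore,
$$u^{k+1}\in\operatorname{Prox}\big(u^{k+1}+y^{k+1}-A\Delta^{k,N_k-1}\big).$$
The graph of $\operatorname{Prox}$ is closed, so every accumulation point is P-stationary.

At such a point, $w$ is the unique minimizer of $f$ subject to $(Aw+b)_i\le0$ for some set of rows, and $w$ determines $u$ and $z$. There are therefore finitely many accumulation points. A bounded sequence with vanishing increments has a connected accumulation set, so the sequence converges. Finally, P-stationary points are local minimizers when $f$ is convex [13, Lemma 3(ii)]. ∎

## 7. Conclusion.

The IALM with linearized inner steps cannot be made convergent by fixing the length of its inner loops in advance. Every constant length fails for all admissible parameters, at a condition number below 26. Under (7), neither large penalties nor prescribed varying lengths repair this. A sign-pattern test does, although it eventually takes a constant number of steps.

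We have not determined the smallest condition number at which every constant length fails. Our examples also leave open the other inner solvers of [13, 14], and nonconstant schedules that violate (7) infinitely often.

## References.

[1] J. Bolte, S. Sabach, M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.* 43 (2018).

[2] R. I. Boţ, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45 (2020).

[3] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20 (2010).

[4] B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* 7 (2023).

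[5] D. Jakovetić, J. M. F. Moura, J. Xavier. Linear convergence rate of a class of distributed augmented Lagrangian algorithms. *IEEE Trans. Automat. Control* 60 (2015).

[6] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).

[7] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[8] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1 (1976).

[9] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).

[10] H. Wang, Y. Shao, S. Zhou, C. Zhang, N. Xiu. Support vector machine classifier via $L_{0/1}$ soft-margin loss. arXiv:1912.07418.

[11] X. Xie, L. Yang, Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.

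[12] K. Xu, X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.

[13] P. Zhang, N. Xiu. Global convergence of inexact augmented Lagrangian method for zero-one composite optimization. arXiv:2112.00440.

[14] P. Zhang, N. Xiu, H.-D. Qi. iNALM: an inexact Newton augmented Lagrangian method for zero-one composite optimization. arXiv:2306.08991.

[15] S. Zhou, L. Pan, N. Xiu, H.-D. Qi. Quadratic convergence of smoothing Newton's method for 0/1 loss optimization. *SIAM J. Optim.* 31 (2021).
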